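# Minimal numbers of inputs for global data-driven control of nonlinear systems with unstructured polynomial input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor polynomials and Gaussian inference can turn finitely many local samples into controllers with global guarantees. We ask how many inputs $m$ a system with $n\ge2$ states needs for such a guarantee, if only positive derivative bounds for the drift and degree bounds for the rows of the polynomial input matrix are known. The answer is topological and depends on the parity of the degree bounds. For regulation to all set-points, we determine the sample complexity of every system, over all inference methods and controllers, up to factors that depend only on dimensions and degrees. The least $m$ for which it can be finite is $n$ if all degree bounds are even, and $2n$ if exactly one is odd. For the sum-of-squares design of Martin, Schön, and Allgöwer with monomial factorization, we characterize the systems for which accurate data make it feasible. For a common odd degree bound $d$ and $n\notin\{2,4,8\}$, feasibility implies that $\mathbb{RP}^{n-1}$ immerses in $\mathbb{R}^{m-1}$, and this bound on $m$ is attained for large $d$. In contrast, the least $m$ for robustly stabilizing the origin of some system by static feedback is one for odd $d$ and two for even $d\ge2$.

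## 1. Introduction

An experiment explores a bounded part of the state space, whereas a global guarantee concerns all of it. Data-driven control bridges this gap by prior knowledge. For polynomial systems, Guo et al. (2022a) combine a known set of monomials with the state-dependent matrix inequalities of Prajna et al. (2004). For general nonlinear systems, Martin and Allgöwer (2021) and Guo et al. (2022b) use Taylor polynomials (TP) with a bounded remainder. On this basis, Martin et al. (2023a) derive a sum-of-squares (SOS) condition for global stabilization from samples with Gaussian noise. It requires only a derivative bound for the drift and a degree bound for the input matrix. Related methods are surveyed by Martin et al. (2023b).

These results give sufficient conditions. Guo et al. (2022a, Remark 4) show that the S-procedure in their condition is pointwise lossless, but not for which systems a solution exists. Exact limits are known mainly for linear systems, in terms of informativity (van Waarde et al., 2020), sample complexity (Tsiamis et al., 2022), and experiment length (Peregudin and Dinh, 2026). For nonlinear systems, the topological conditions of Brockett (1983), Coron (1990), and Kvalheim and Koditschek (2022) restrict feedback stabilization. However, they hold at an equilibrium whenever the input matrix has full row rank, and hence never ask for more inputs than states.

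In this work, we ask how many inputs the global guarantees require under the assumptions of Martin et al. (2023a), without further structural knowledge. For $n\ge 2$ states and a common degree bound $d$, Table 1 gives the least number of inputs for which some system admits the guarantee. With fewer inputs, no system and no amount of data suffices.

**Table 1.** Minimal numbers of inputs.

| Guarantee | $d=0$ | $d\ge2$ even | $d$ odd |
|---|---|---|---|
| All set-points, any method | $n$ | $n$ | $\mu_n$ |
| Origin, SOS condition with monomial factorization | $n$ | $n$ | $\mu_{n-1}$ |
| Origin, common quadratic Lyapunov function | $n$ | $n$ | $1$ |
| Origin, common locally Lipschitz feedback | $n$ | $2$ | $1$ |

For odd $d$, we have $2n-O(\log n)\le\mu_{n-1}\le\mu_n\le2n$. If $d$ is also large and $n\notin\{2,4,8\}$, then $\mu_{n-1}-1$ is exactly the immersion dimension of the real projective space $\mathbb{RP}^{n-1}$.

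The table rests on three contributions. First, we determine the sample complexity of guaranteed set-point regulation for each system, up to factors depending on dimensions and degrees. Second, we give a necessary and sufficient condition for the SOS design to become feasible with accurate data. Third, we treat general state feedback. The examples that attain the minima in the last three rows have a locally stable drift. With $n+1$ inputs, however, an explicit feedback works for every drift and almost every input matrix.

The topology that we use is classical (Hopf, 1941; Stiefel, 1941; Adem et al., 1972; Davis, 1984), and Farber et al. (2003) found the immersion dimension in motion planning on projective spaces. Here the state space is $\mathbb{R}^n$, and the projective space arises from the uncertain coefficients. To our knowledge, this connection is new.

Sections 2 and 3 fix the notation and the setup. Section 4 studies polynomial matrices of full rank. Section 5 treats set-point regulation and Section 6 the stabilization of the origin. Section 7 gives an example.

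## 2. Notation

We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_j$ for the unit vectors. Throughout, $s=s(x)=1+|x|^2$. The symbols $c,C$ denote positive constants that may change between formulas. The least dimension of a Euclidean space in which $\mathbb{RP}^N$ immerses is $\operatorname{imm}(\mathbb{RP}^N)$.

A polynomial matrix is SOS if it equals $Q^TQ$ for a polynomial matrix $Q$. For quadratic forms $a,b$ with coefficients in $\mathbb{R}[x]$, we write $a\ge_{\rm s}b$ if the matrix of $a-b$ is SOS. For a multi-index $\alpha$ with $|\alpha|\le i+j$ and for $\lambda>0$,

$$\pm2x^\alpha\zeta_1\zeta_2\le_{\rm s}\lambda s^i\zeta_1^2+\lambda^{-1}s^j\zeta_2^2. \tag{1}$$

Indeed, split $x^\alpha$ into factors of degrees at most $i$ and $j$, complete the square, and use that $s^i-x^{2\beta}$ is SOS for $|\beta|\le i$.

## 3. Problem formulation

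Consider the unknown system

$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb{R}^n,\ u\in\mathbb{R}^m, \tag{2}$$

with $n\ge2$, $f\in C^{k+1}$, $k\ge1$, and $f(0)=0$. The samples satisfy $\dot{\tilde x}_j=f(\tilde x_j)+B(\tilde x_j)\tilde u_j+\tilde\nu_j$ for $j=1,\dots,S$. The following assumptions are those of Martin et al. (2023a) in the absence of structural knowledge.

**Assumption 1.** Bounds $M_{i,\alpha}>0$ are known such that $|\partial^\alpha f_i(x)|\le M_{i,\alpha}$ for all $x$, all $i$, and all $|\alpha|=k+1$.

**Assumption 2.** The $i$-th row of $B$ is polynomial of degree at most $d_i$, where $d_i$ is known.

**Assumption 3.** The disturbances $\tilde\nu_j\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is known.

We call every system that satisfies Assumptions 1 and 2 *admissible*. In particular, no coefficient is known to vanish. This excludes the pendulum example of Martin et al. (2023a), whose structure is known. Let $\bar d=\max_id_i$, let $q$ be the number of odd $d_i$, and set $J=\operatorname{diag}((-1)^{d_i})$.

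An admissible system can be written as $f=T_\Theta+R$ and $B=B_\Theta$. Here $T_\Theta$ is the TP of order $k$ at zero, and $\Theta$ collects all coefficients of $T_\Theta$ and $B_\Theta$. The remainder belongs to the set $\mathcal R$ of functions that satisfy Assumption 1 and have vanishing TP. Thus $|R(x)|\le C|x|^{k+1}$ uniformly on $\mathcal R$. The true coefficients are denoted by $\Theta^*$.

Our goal is to find the values of $m$ for which finitely many samples can guarantee regulation to all set-points, or global asymptotic stability of the origin.

## 4. Nonsingular polynomial input matrices

Let $B^h(x_0,x)$ be the matrix with rows $x_0^{d_i}B_i(x/x_0)$, and let $B^\infty(x)=B^h(0,x)$. Note that both refer to the degree bounds and not to the actual degrees.

**Definition 4.** A polynomial $n\times m$ matrix $H(y)$, $y\in\mathbb{R}^{N+1}$, whose $i$-th row is homogeneous of degree $d_i$, is *nonsingular* if $H(y)$ has rank $n$ for all $y\neq0$. The least $m$ for which such a matrix exists is $\mu_N$.

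By appending zero columns, a nonsingular $B^h$ exists exactly if $m\ge\mu_n$, and a nonsingular $B^\infty$ exactly if $m\ge\mu_{n-1}$. With $\Lambda(x)=\operatorname{diag}(s^{d_i/2})$ and $\rho\in(0,\infty]$, define

$$\|B\|_*=\sup_x\|\Lambda(x)^{-1}B(x)\|,\qquad \gamma_\rho(B)=\inf_{|x|<\rho}\ \min_{|v|=1}|v^T\Lambda(x)^{-1}B(x)|.$$

We have

$$\Lambda(x)^{-1}B(x)=B^h\big((1,x)/\sqrt{s}\big) \tag{3}$$

and $B^h(-y)=JB^h(y)$. Hence $\|\cdot\|_*$ is a norm on the coefficients, and $\gamma_\infty(B)>0$ if and only if $B^h$ is nonsingular. The next lemma shows that a small margin can be removed by a small perturbation, as in the condition number theorem of Shub and Smale (1993).

**Lemma 5.** Let $r\in\mathbb{R}^n$, $|v|=1$, and $w=\Lambda(r)^{-1}v$. There is a $B'$ satisfying Assumption 2 with $w^TB'(r)=0$ and $\|B'-B\|_*\le|w^TB(r)|$.

*Proof.* Subtract $v_i(1+r^Tx)^{d_i}s(r)^{-d_i/2}\,w^TB(r)$ from the $i$-th row of $B$. Then $B'(r)=B(r)-\Lambda(r)vw^TB(r)$, and so $w^TB'(r)=0$. The norm bound follows from $|1+r^Tx|\le\sqrt{s(r)s(x)}$. ∎

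To evaluate $\mu_N$ for $q\ge1$, let $j_N$ be the largest $j\in\{0,\dots,N\}$ for which $\binom{q+j-1}{j}$ is odd. We say that a map $g(y,v)$ has no zero divisors if it vanishes only for $y=0$ or $v=0$. We rely on three known results.

- **(T1)** For $q\le8$, the Hopf–Stiefel bound is sharp: there is a bilinear map $\mathbb{R}^{N+1}\times\mathbb{R}^q\to\mathbb{R}^{q+j_N}$ without zero divisors (Shapiro, 2000, Chapter 12).
- **(T2)** Let $n\notin\{1,2,4,8\}$. If a continuous $g:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^m$ has no zero divisors and satisfies $g(ay,bv)=ab\,g(y,v)$ for all real $a,b$, then $m\ge\operatorname{imm}(\mathbb{RP}^{n-1})+1$ (Adem et al., 1972; Farber et al., 2003).
- **(T3)** If $l\ge1$ has $a$ ones in its binary expansion, then $\mathbb{RP}^{2(l+a-1)}$ does not immerse in $\mathbb{R}^{4l-2a}$ (Davis, 1984).

**Proposition 6.** Let $N\in\{n-1,n\}$.

(a) If $q=0$, then $\mu_N=n$.

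(b) If $q\ge1$, then $n+j_N\le\mu_N\le n+N$, and $\mu_N=n+j_N$ for $q\le8$. In particular, $\mu_n>n$. Moreover, $\mu_n=2n$ if $q=1$, or if $q=n$ is a power of two.

(c) Let $d_1=\dots=d_n=d$ be odd and $n\notin\{2,4,8\}$. Then

$$\mu_n\ge\mu_{n-1}\ge\operatorname{imm}(\mathbb{RP}^{n-1})+1\ge2n-O(\log n).$$

For each such $n$, the second inequality is an equality for all sufficiently large odd $d$.

*Proof.* For (a), take $H=\operatorname{diag}(|y|^{d_i})$.

For the lower bound in (b), we follow the argument of Stiefel (1941). Let $H$ be nonsingular and let $\xi$ be the tautological line bundle over $\mathbb{RP}^N$. The map $(y,v)\mapsto H(y)^Tv$ is injective in $v$ and invariant under $(y,v)\mapsto(-y,Jv)$. Thus, it embeds $q\xi\oplus\mathbb{R}^{n-q}$ into the trivial bundle of rank $m$. The complement has rank $m-n$ and total Stiefel–Whitney class

$$(1+a)^{-q}=\sum_{j=0}^N\binom{q+j-1}{j}a^j\quad\text{in }\mathbb{Z}_2[a]/(a^{N+1}).$$

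Hence $m-n\ge j_N$.

For the upper bounds, a bilinear map $\mathbb{R}^{N+1}\times\mathbb{R}^q\to\mathbb{R}^p$ without zero divisors is a $q\times p$ matrix of linear forms with rank $q$ for $y\ne0$. Adding an identity block for the even rows and multiplying the rows by powers of $|y|^2$ gives $\mu_N\le p+n-q$. Multiplication of univariate polynomials gives $p=N+q$, and (T1) gives $p=q+j_N$ for $q\le8$. By Lucas' theorem, $\binom{q+j-1}{j}$ is odd exactly if $j$ and $q-1$ share no binary one. This holds for the largest power of two that divides $q$, so $j_n\ge1$. In the two special cases it holds for $j=n$.

In (c), the first inequality follows by restriction to a hyperplane, and the second by (T2) for $g(y,v)=|y|^{1-d}H(y)^Tv$. The third follows from (T3) with $l=\lfloor(n-1)/2\rfloor-\lceil\log_2n\rceil$.

Finally, regard an immersion of $\mathbb{RP}^{n-1}$ in $\mathbb{R}^{m-1}$ as an even function $\iota$ on $\mathbb{R}^n\setminus\{0\}$ that is homogeneous of degree zero. The matrix $[\,y\ \ (\partial\iota/\partial y)^T]$ is odd and has rank $n$ on the unit sphere. So does the odd part of a sufficiently close polynomial approximation. Multiplying its monomials by powers of $|y|^2$ makes it homogeneous of any large odd degree. ∎

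## 5. Gaussian inference for set-point regulation

### 5.1 Frequentist perspective

To obtain limits that hold for every method, we admit arbitrary inference schemes and controllers. A controller may depend on the set-point, the initial state, time, and the past of the state. It *regulates on radius $\rho$* if, for all initial states $x(0)$ and set-points $r$ of norm less than $\rho$, the closed-loop solution exists for all $t\ge0$, has a bounded input, and converges to $r$.

**Definition 7.** A *procedure* takes $S$ samples with $|\tilde x_j|\le1$ and $|\tilde u_j|\le1$, possibly chosen adaptively and at random. It then returns a controller or declines. It is *$\delta$-sound* if, for each admissible system, it returns a controller that does not regulate on radius $\rho$ with probability at most $1-\delta$. We denote by $S_\rho(f,B)$ the least $S$ for which some $\delta$-sound procedure returns a controller for $(f,B)$ with probability at least $\delta$.

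**Theorem 8.** There are $c_1,c_2>0$, depending only on $n,m,d_1,\dots,d_n$, such that

$$c_1\frac{\sigma^2}{\gamma_\rho(B)^2}\log\frac1{1-\delta}\ \le\ S_\rho(f,B)\ \le\ c_2\Big(1+\frac{\sigma^2}{\gamma_\rho(B)^2}\log\frac1{1-\delta}\Big)$$

for all admissible $(f,B)$, all $\rho\in(0,\infty]$, and all $\delta\in[3/4,1)$. In particular, $S_\rho(f,B)=\infty$ if $\gamma_\rho(B)=0$.

*Proof.* For the lower bound, we construct a nearby system that cannot be regulated. Let $\gamma>\gamma_\rho(B)$. By continuity and Lemma 5, there are $r$ with $0<|r|<\rho$, a vector $w\neq0$, and a matrix $B'$ such that $w^TB'(r)=0$ and $\|B'-B\|_*<\gamma$. For small $\epsilon>0$, the drift $f'(x)=f(x)+\epsilon wr^Tx$ satisfies $w^Tf'(r)\ne0$. The system $(f',B')$ is admissible because $k\ge1$.

If a solution of this system with bounded input converged to $r$, then $w^T\dot x$ would converge to $w^Tf'(r)\neq0$, which is impossible. Hence, a $\delta$-sound procedure returns a controller for $(f',B')$ with probability at most $1-\delta$.

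We now use a standard change of measure, see Kaufmann et al. (2016). For small $\epsilon$, the means of a sample under the two systems differ by at most $2^{\bar d/2}\gamma$. By the chain rule, the Kullback–Leibler divergence between the two experiments is at most $2^{\bar d}S\gamma^2/(2\sigma^2)$. By the data-processing inequality for the event that a controller is returned, it is at least

$$(2\delta-1)\log\frac{\delta}{1-\delta}\ge\frac14\log\frac1{1-\delta}.$$

Letting $\gamma\downarrow\gamma_\rho(B)$ proves the lower bound.

For the upper bound, fix a finite set $X$ in the unit ball on which no nonzero polynomial of degree at most $\bar d$ vanishes identically. At each $x\in X$, apply each input $\pm e_j$ exactly $\ell$ times, so that $S=2m|X|\ell$. Half the difference of the two averages cancels the drift and estimates $B(x)e_j$ with independent Gaussian errors of variance $\sigma^2/(2\ell)$. The error of the least-squares fit $\hat B$ is a fixed linear function of these errors. Thus, with probability at least $\delta$,

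$$\|\hat B-B\|_*\le\eta:=C\sigma\sqrt{\ell^{-1}\log\tfrac1{1-\delta}}, \tag{4}$$

where $C$ depends only on the dimensions and degrees.

The procedure returns a controller if $\hat\gamma:=\gamma_\rho(\hat B)>\eta$. Under (4), this happens whenever $2\eta<\gamma_\rho(B)$, which holds with the claimed number of samples. It remains to give a controller that regulates whenever (4) holds and $\hat\gamma>\eta$. In that case, for $|x|<\rho$ and all $w$,

$$w^TB\hat B^Tw\ge|\hat B^Tw|\big(|\hat B^Tw|-\eta|\Lambda w|\big)\ge c_0|w|^2,\qquad c_0=\hat\gamma(\hat\gamma-\eta).$$

We use a funnel controller (Ilchmann et al., 2002) with vanishing width (Lee and Trenn, 2019). Choose $0<\varphi_0<\rho-\max\{|x(0)|,|r|\}$ and set

$$\bar x=r+e^{-t}(x(0)-r),\quad \varphi=\varphi_0e^{-t},\quad w=\frac{x-\bar x}{\varphi},\quad u=-\frac{\hat B(x)^Tw}{1-|w|^2}.$$

While $|w|<1$, the state stays in a compact subset of $\{|x|<\rho\}$. From $\varphi\dot w=f(x)-\dot{\bar x}+\varphi w+B(x)u$, we obtain

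$$\varphi\,w^T\dot w\le C_0-c_0\frac{|w|^2}{1-|w|^2}$$

for some $C_0>0$. Since $w(0)=0$, the last quotient never exceeds $C_0/c_0$. Therefore, the solution exists for all times, $u$ is bounded, and $x(t)\to r$. ∎

**Corollary 9.** Let $\delta\in[3/4,1)$. Then $S_\infty(f,B)<\infty$ if and only if $B^h$ is nonsingular, and such systems exist if and only if $m\ge\mu_n$. If $m<\mu_n$, then each admissible system satisfies $S_\rho(f,B)\ge c\rho^2$ for some $c>0$ and all large $\rho$.

*Proof.* The first statement follows from Theorem 8 and (3). If $m<\mu_n$, then $B^h$ loses rank at a unit vector $(y_0,y)$. For $y_0\ne0$, we get $\gamma_\rho(B)=0$ for large $\rho$. For $y_0=0$, evaluating (3) at $x=\rho y/2$ gives $\gamma_\rho(B)=O(1/\rho)$. ∎

For $n\le m<\mu_n$, the order $\rho^2$ is attained by $B=[\operatorname{diag}(s^{\lfloor d_i/2\rfloor})\ \ 0]$. Note also that a degree bound which is not attained produces a zero row in $B^\infty$. It then rules out this global guarantee for every $m$.

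### 5.2 Bayesian perspective

The lower bound uses a single unfavourable system, to which a posterior might assign no weight. Below the threshold, this does not help.

**Proposition 10.** Let $m<\mu_n$ and $R\in\mathcal R$. For almost every $\Theta$, no controller regulates $(T_\Theta+R,B_\Theta)$ on radius $\infty$. Hence, regulation to all set-points has probability zero under every posterior with a density.

*Proof.* Every $B^h$ loses rank at some unit vector. Thus, for almost every orthogonal matrix $O$, the matrix $B^h\circ O$ loses rank at a point $(y_0,y)$ with $y_0\ne0$ and $y\neq0$. By Fubini's theorem, one $O$ has this property for almost every $B$. Composition with $O$ is an invertible linear map on the coefficients. Therefore, almost every $B$ satisfies $w^TB(r)=0$ for some $r\ne0$ and $w\ne0$.

For such a $B$, we have $w^T(T_\Theta(r)+R(r))\ne0$ outside a hyperplane of Taylor coefficients. As in the proof of Theorem 8, no solution with bounded input then converges to $r$. ∎

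## 6. Data-driven state-feedback design

We now turn to the stabilization of the origin. The inference of Martin et al. (2023a) yields a set-membership

$$\Sigma=\{\Theta:(\Theta-\hat\Theta)^T\Delta(\Theta-\hat\Theta)\le1\},\qquad\Delta\succ0. \tag{5}$$

Our results hold for all ellipsoids (5), however they are obtained. Suitable data provide arbitrarily small ellipsoids that contain $\Theta^*$ with probability at least $\delta$. Indeed, $B$ can be estimated as in (4). A least-squares fit of the TP on a suitable fixed set of points scaled by $\vartheta$ has a bias $O(\vartheta)$ in its coefficients, and repeated samples reduce the noise.

### 6.1 Feasibility of the SOS condition

We first recall the condition of Martin et al. (2023a, Section 6.1). Let $z_T(x)$ and $\omega(x)$ collect the monomials $x^\alpha/\alpha!$ with $1\le|\alpha|\le k$ and $|\alpha|=k+1$, respectively. The remainder satisfies $R^TR\le\omega^T\mathcal D\omega$ for a known diagonal $\mathcal D\succ0$.

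We write $z_T=F(x)x$ and $\omega=\Omega(x)x$ by splitting off one variable from each monomial. Any such choice is called a *monomial factorization*, and we consider only these. Then $T_\Theta(x)=A_\Theta(x)x$ with $\deg A_\Theta\le k-1$, and $\Omega$ contains the rows $x_j^ke_j^T/(k+1)!$.

With a selection matrix $S_i$ and a monomial matrix $G_i(x)$ of degree $d_i$, the $i$-th entry of $T_\Theta+B_\Theta u$ is $\Theta^TS_i^T[\,z_T^T\ \ u^TG_i^T]^T$. For $P\succ0$ and a polynomial $m\times n$ matrix $K$, set

$$Y_i=S_i^T\begin{bmatrix}FP\\G_iK\end{bmatrix},\qquad\text{so that}\qquad\sum_iv_i\Theta^TY_iv=v^T(A_\Theta P+B_\Theta K)v.$$

The synthesis matrix $\Psi(x)$ is the matrix of the following quadratic form in $(v,p,w_1,\dots,w_n)$:

$$\begin{aligned}\psi={}&-2p^T\Omega Pv+\tau_0\big(p^T\mathcal D^{-1}p-|v|^2\big)-2\sum_iw_i^TY_iv\\&+\sum_i\tau_i\Big((w_i-v_i\hat\Theta)^T\Delta(w_i-v_i\hat\Theta)-v_i^2\Big).\end{aligned} \tag{6}$$

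The *SOS condition* asks for $P$, $K$, polynomials $\tau_0,\dots,\tau_n$, and $\epsilon>0$ such that $\Psi-\epsilon I$ and all $\tau_i-\epsilon$ are SOS. It guarantees that $u=K(x)P^{-1}x$ is globally stabilizing for all $\Theta\in\Sigma$ and $R\in\mathcal R$.

The original condition also allows a Lyapunov function $z^TP^{-1}z$ with a longer monomial vector $z(x)$. However, the upper left block of $\Psi$ then has the form $\frac{\partial z}{\partial x}(\cdot)\frac{\partial z}{\partial x}^T$ and rank at most $n$. Hence $\Psi\succ0$ forces $z=x$, and (6) loses no generality.

We need two auxiliary results.

**Lemma 11** (Schmüdgen, 1991; Scherer and Hol, 2006)**.** Let $h\in\mathbb{R}[x]$ have a compact, possibly empty, real zero set. If a symmetric polynomial matrix $H$ is positive definite on this set, then $H-hE$ is SOS for some symmetric polynomial matrix $E$.

**Lemma 12.** If $B^\infty$ is nonsingular, then for each sufficiently large even $L$ there is a $c>0$ with

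$$s^L|B^Tv|^2+|v|^2\ge_{\rm s}c\sum_is^{L+d_i}v_i^2.$$

*Proof.* We first derive a graded matrix version of the theorem of Reznick (1995). For small $c_0>0$, the matrix $H=B^\infty(B^\infty)^T-c_0\operatorname{diag}(|x|^{2d_i})$ is positive definite on the unit sphere. By Lemma 11, it agrees there with $Q^TQ$ for a polynomial matrix $Q$. Set $Q_\pm(x)=\frac12(Q(x)\pm Q(-x)J)$. Since $H(-x)=JH(x)J$, we have $H=Q_+^TQ_++Q_-^TQ_-$ on the sphere.

The monomials in the $i$-th column of $Q_+$ have degrees of the parity of $d_i$, and those of $Q_-$ have the other parity. Multiply them by powers of $|x|^2$ so that their degrees become $L+d_i$ and $L+d_i-1$, respectively. Then $|x|^{2L}H=Q_+^TQ_++|x|^2Q_-^TQ_-$ holds for all $x$ by entrywise homogeneity.

Next, $|B^Tv|^2\ge_{\rm s}\frac12|(B^\infty)^Tv|^2-|(B-B^\infty)^Tv|^2$. Multiplying by $|x|^{2L}$ and bounding the last term by (1) yields

$$s^L|B^Tv|^2\ge_{\rm s}|x|^{2L}|B^Tv|^2\ge_{\rm s}\sum_i\Big(\frac{c_0}2|x|^{2L+2d_i}-Cs^{L+d_i-1}\Big)v_i^2.$$

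Each bracket is a polynomial in $t=|x|^2$. After adding a large constant, it exceeds $\frac{c_0}4(1+t)^{L+d_i}$ for $t\ge0$. A univariate polynomial that is nonnegative for $t\ge0$ equals $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ SOS, and hence is SOS in $x$. The claim follows by scaling. ∎

**Theorem 13.** Fix a monomial factorization, and let $A=A_{\Theta^*}$ and $B=B_{\Theta^*}$. The following statements are equivalent.

(a) The SOS condition is feasible for some ellipsoid with $\Theta^*$ in its interior.

(b) It is feasible for all ellipsoids of sufficiently small diameter that contain $\Theta^*$.

(c) $B^\infty$ is nonsingular, and there is a $P\succ0$ such that

$$v^TA(x)Pv+|v|\,|\mathcal D^{1/2}\Omega(x)Pv|<0\quad\text{whenever }v\ne0\text{ and }B(x)^Tv=0. \tag{7}$$

*Proof.* Clearly (b) implies (a).

Suppose (a). In (6), insert $w_i=v_i\Theta$ with $\Theta\in\Sigma$, and minimize over $p$ subject to $p^T\mathcal D^{-1}p=|v|^2$. The terms with multipliers are nonpositive. Thus, for all $x$, all $v\neq0$, and all $\Theta\in\Sigma$,

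$$v^T(A_\Theta P+B_\Theta K)v+|v|\,|\mathcal D^{1/2}\Omega Pv|<0. \tag{8}$$

This gives (7). Now assume that $\bar v^TB^\infty(\bar\theta)=0$ for unit vectors $\bar v,\bar\theta$. Choose $\eta>0$ such that changing $B$ by less than $\eta$ in $\|\cdot\|_*$ keeps the coefficients in $\Sigma$. Fix a unit vector $\theta$ near $\bar\theta$ that has no zero entry and satisfies $|\bar v^TB^\infty(\theta)|<\eta$.

By (3) and Lemma 5, for each large $t$ there are $\Theta\in\Sigma$ and $v\ne0$ with $v^TB_\Theta(t\theta)=0$. At $x=t\theta$, we have $|\mathcal D^{1/2}\Omega Pv|\ge ct^k|Pv|$ and $\|A_\Theta\|\le Ct^{k-1}$, with constants independent of $t$. This contradicts (8) for large $t$, and (c) follows.

Suppose (c). We prove (b) in three steps.

*Step 1: Multipliers where $B$ loses rank.* Let $h=\det(BB^T)$. Its zero set $X_0$ is compact by (3), because $B^\infty$ is nonsingular. For $\zeta=(v,p)$, define the nominal form

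$$\psi_0[K,\tau]=-2v^T(AP+BK)v-2p^T\Omega Pv+\tau\big(p^T\mathcal D^{-1}p-|v|^2\big).$$

Fix $x\in X_0$. By (7) and Petersen's lemma (Petersen, 1987) on $\ker B(x)^T$, there is a $\tau>0$ with

$$2v^TAPv+\tau|v|^2+\tau^{-1}|\mathcal D^{1/2}\Omega Pv|^2<0$$

for all nonzero $v$ in this kernel. Hence $\psi_0[0,\tau]$ is positive definite on $\{\zeta:B^Tv=0\}$. By Finsler's lemma, $\psi_0[-gB^T,\tau]$ is positive definite for some scalar $g$.

This property is open in $(x,g,\tau)$ and convex in $(g,\tau)$. A partition of unity thus gives continuous functions $g$ and $\tau>0$ that have it on $X_0$. By approximating $g$ and $\sqrt\tau$, we may take $g$ polynomial and $\tau$ equal to the square of a polynomial plus a positive constant.

*Step 2: A nominal SOS certificate.* By Lemma 11, there are $\epsilon_0>0$ and a polynomial matrix $E$ with

$$\psi_0[-gB^T,\tau]\ge_{\rm s}2\epsilon_0|\zeta|^2+h\,\zeta^TE\zeta\ge_{\rm s}\epsilon_0|\zeta|^2-h^2\pi|\zeta|^2,$$

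where $\pi=\|E\|_F^2/(4\epsilon_0)$ is SOS. The second inequality follows by completing the square and by Lagrange's identity, which gives $|E\zeta|^2\le_{\rm s}\|E\|_F^2|\zeta|^2$. Set

$$\tau_0=\tau+\|\mathcal D\|h^2\pi,\qquad K_0=-gB^T-\tfrac12(1+\|\mathcal D\|)\,h\pi\,B^T\operatorname{adj}(BB^T).$$

Since $BB^T\operatorname{adj}(BB^T)=hI$, these changes add $h^2\pi\,(|v|^2+\|\mathcal D\|p^T\mathcal D^{-1}p)\ge_{\rm s}h^2\pi|\zeta|^2$ to the form. Hence $\psi_0[K_0,\tau_0]\ge_{\rm s}\epsilon_0|\zeta|^2$.

Choose $L$ as in Lemma 12 with $2L\ge\max\{k,\deg K_0\}$, and let $K=K_0-s^LB^T$. This adds $2s^L|B^Tv|^2$, so that

$$\psi_0[K,\tau_0]\ge_{\rm s}\epsilon_0|p|^2+c\sum_is^{L+d_i}v_i^2. \tag{9}$$

*Step 3: Uncertain coefficients.* Let $\Theta^*\in\Sigma$ and $\Delta\succeq\varepsilon^{-2}I$. Set $\tau_i=\varepsilon s^{L+d_i}$ and $\tilde w_i=w_i-v_i\Theta^*$ for $i=1,\dots,n$. The first line of (6) equals $\psi_0[K,\tau_0]-2\sum_i\tilde w_i^TY_iv$. Since $\Theta^*\in\Sigma$, the constant forms in the second line satisfy

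$$(w_i-v_i\hat\Theta)^T\Delta(w_i-v_i\hat\Theta)-v_i^2\ge\frac{|\tilde w_i|^2}{2\varepsilon^2}-2v_i^2.$$

The $j$-th column of $Y_i$ has degree at most $(L+d_i)+(L+d_j)$. We can therefore apply (1) with $\lambda=\varepsilon^{-1/2}$ to each monomial of $\tilde w_i^TY_iv$. Together with (9),

$$\psi\ge_{\rm s}\epsilon_0|p|^2+\sum_is^{L+d_i}\Big[\big(c-C\sqrt\varepsilon-2\varepsilon\big)v_i^2+\Big(\frac1{2\varepsilon}-\frac C{\sqrt\varepsilon}\Big)|\tilde w_i|^2\Big],$$

where $c$ and $C$ do not depend on $\varepsilon$ or $\Sigma$. Both coefficients are positive for small $\varepsilon$. Moreover, $s^{L+d_i}-1$ is SOS, and the change of variables is constant and invertible. Thus $\Psi-\epsilon I$ and all $\tau_i-\epsilon$ are SOS for some $\epsilon>0$. ∎

The proof of necessity uses only that $\Psi(x)\succ0$ and $\tau_i(x)\ge0$ at each $x$. Hence, for accurate data, nothing is lost by the SOS relaxation or by polynomial decision variables.

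**Corollary 14.** For a monomial factorization, an ellipsoid with feasible SOS condition exists if and only if $m\ge\mu_{n-1}$. If $B^h$ is nonsingular, then statement (b) of Theorem 13 holds for every admissible drift.

*Proof.* Necessity follows from Theorem 13 at the centre of the ellipsoid. Conversely, take a nonsingular $B=B^\infty$, $f(x)=-x$, and $P=I$. The rank can drop only at $x=0$, where $\Omega=0$, and so (7) holds. If $B^h$ is nonsingular, then so is $B^\infty$, and (7) is void. ∎

In particular, for a common odd degree bound, the SOS condition can be feasible with $m=n$ exactly if $n\in\{2,4,8\}$.

### 6.2 General state feedback

To see how much of this requirement is due to the synthesis condition, let $d_1=\dots=d_n=d$. We call $\Sigma$ *stabilizable* if one locally Lipschitz feedback $u=\kappa(x)$ renders the origin globally asymptotically stable for all $\Theta\in\Sigma$ and $R\in\mathcal R$. It is *quadratically stabilizable* if, in addition, one positive definite quadratic form has a negative derivative along all these closed loops for $x\ne0$.

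**Theorem 15.** The least $m$ for which a stabilizable ellipsoid exists is $n$ for $d=0$, one for odd $d$, and two for even $d\ge2$. For quadratic stabilizability, it is one for odd $d$ and $n$ for even $d$. For each admissible drift with Hurwitz Jacobian at zero, each minimum is attained by some $B$ and all sufficiently small ellipsoids that contain $\Theta^*$.

*Proof.* We begin with the lower bounds. Let $\phi$ be smooth, zero near the origin, and equal to $|x|^{k+1}$ for $|x|\ge1$. Its derivatives of order $k+1$ are bounded. Hence, there is a $b>0$ such that $\phi w\in\mathcal R$ for all vectors $w$ with $|w|\le b$.

Let $d=0$ and $m<n$. Fix $\Theta\in\Sigma$ and a unit vector $v$ with $v^TB_\Theta=0$, and take $R=b\phi v$. Then $v^T\dot x>0$ for large $|x|$ and any input. Solutions with large $v^Tx(0)$ thus do not converge to zero.

Let $d$ be even and $m=1$, and suppose that $\kappa$ stabilizes $\Sigma$. The equation $B_\Theta^\infty(\theta)=0$ imposes $n$ independent linear conditions on $\Theta$, while the unit sphere has dimension $n-1$. We can therefore fix $\Theta\in\Sigma$ such that $B_\Theta^\infty$ has no zero on the sphere.

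Let $f_\kappa=T_\Theta+B_\Theta\kappa$ and consider a large sphere $|x|=t$. There $|f_\kappa|>bt^{k+1}$, since otherwise some remainder $\phi w$ would create an equilibrium. As $|T_\Theta|<bt^{k+1}$, the homotopy $f_\kappa-\lambda T_\Theta$, $\lambda\in[0,1]$, has no zero on this sphere. In particular, $\kappa$ has constant sign there. Consequently, $f_\kappa/|f_\kappa|$ has the same mapping degree as $\pm B_\Theta^\infty/|B_\Theta^\infty|$. The latter map is even, so its degree is even. However, the only zero of $f_\kappa$ is asymptotically stable and hence has index $(-1)^n$ (Krasnosel'skii and Zabreiko, 1984). This is a contradiction.

Let $d$ be even, $m<n$, and $V=x^TP^{-1}x$. The map $\theta\mapsto B^\infty_{\hat\Theta}(\theta)^TP^{-1}\theta$ is odd. By the Borsuk–Ulam theorem, it vanishes at a unit vector $\theta$. By (3) and Lemma 5, for each large $t$ there is a $\Theta\in\Sigma$ with $B_\Theta(t\theta)^TP^{-1}\theta=0$. For $R=b\phi P^{-1}\theta/|P^{-1}\theta|$ and large $t$, we obtain $\dot V(t\theta)>0$ for any input.

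For the upper bounds, we use only $|R(x)|\le C|x|^{k+1}$. After a linear change of coordinates, the Jacobian $A_0$ thus satisfies $A_0+A_0^T\prec0$. Let $V=|x|+\beta x_1$, $\theta=x/|x|$, and $y=B^T\nabla V$. We distinguish three cases.

- For odd $d$, take $B=|x|^{d-1}x$ and $\beta=0$. Then $y=|x|^d$.
- For even $d$ and $m=n$, take $B=|x|^dI$ and $\beta=0$. Then $y=|x|^d\theta$.
- For even $d\ge2$ and $m=2$, take $B=|x|^{d-2}[\,x_1x\ \ |x|^2e_1]$ and a small $\beta\in(0,1)$. Then $y=|x|^d(\theta_1(1+\beta\theta_1),\ \theta_1+\beta)^T$.

In each case, $|y|\ge c|x|^d$ and $\nabla V^TA_0x\le-c|x|$. Hence, there is an $r_0>0$ such that $\nabla V^T(T_\Theta+R)<0$ for $0<|x|\le2r_0$, all $R\in\mathcal R$, and all $\Theta$ near $\Theta^*$. After shrinking this neighbourhood, also $|(B_\Theta-B)^T\nabla V|\le|y|/2$ for $|x|\ge r_0$.

Let $\chi\ge0$ be smooth, zero for $|x|\le r_0$, and one for $|x|\ge2r_0$. The feedback $\kappa=-\lambda\chi|x|^{k+1}y$ contributes at most $-\frac\lambda2\chi|x|^{k+1}|y|^2$ to $\dot V$. For $|x|\ge2r_0$, the drift contributes at most $C|x|^{k+1}$. Thus $\dot V<0$ for all $x\ne0$ if $\lambda$ is large. Since $V$ is positive definite and radially unbounded, and $V^2$ is quadratic for $\beta=0$, the claims follow. ∎

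These input matrices are special. With one input more than states, no special choice is needed.

**Proposition 16.** Let $m\ge n+1$. For almost every $B$ and every admissible drift, all sufficiently small ellipsoids that contain $\Theta^*$ are quadratically stabilized by

$$\kappa(x)=-\lambda s^kB_{\hat\Theta}(x)^Tx \tag{10}$$

with sufficiently large $\lambda$.

*Proof.* For a unit vector $\theta$ and an angle $\vartheta$, the equation $\theta^TB^h(\cos\vartheta,\theta\sin\vartheta)=0$ imposes $m$ independent linear conditions on $B$. The pairs $(\theta,\vartheta)$ form a compact manifold of dimension $n<m$. Hence, for almost every $B$, the equation has no solution. By (3) and compactness, $|B^Tx|\ge c\,s^{d/2}|x|$.

If $\|B_\Theta-B\|_*\le c/4$ on $\Sigma$, then

$$x^TB_\Theta B_{\hat\Theta}^Tx\ge\tfrac7{16}|B^Tx|^2\ge\tfrac7{16}c^2|x|^2.$$

Since $x^T(T_\Theta+R)\le Cs^k|x|^2$, the derivative of $|x|^2$ is negative for $x\neq0$ and large $\lambda$. ∎

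Consequently, for odd $d$ and $n+1\le m<\mu_{n-1}$, accurate data and (10) stabilize almost every system, while the SOS condition with monomial factorization is infeasible for all systems and all data. The reason is that (8) demands a decrease for every $v$, whereas the Lyapunov function needs it only for $v=P^{-1}x$.

## 7. Example

Let $n=3$ and $d=1$, and write $[x]_\times$ for the matrix of the cross product with $x$. The input matrix $B=I+[x]_\times$ has singular values $1,\sqrt s,\sqrt s$. With a known model, any drift could thus be cancelled globally. However, the nearby matrix $(1-\epsilon x_1)I+[x]_\times$ is singular on the plane $x_1=1/\epsilon$.

Accordingly, $\gamma_\rho(B)=(1+\rho^2)^{-1/2}$, and guaranteed regulation on radius $\rho$ takes of order $\rho^2$ samples. The SOS condition is infeasible for every ellipsoid. No other affine $3\times3$ matrix avoids this, because the cubic form $\det B^\infty$ has a nontrivial real zero.

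One more input removes the obstruction. The matrix $B=[\,I+[x]_\times\ \ x\,]$ satisfies $BB^T=sI$, and so $\gamma_\infty(B)=1$. A finite sample now guarantees regulation to all set-points, and accurate data make the SOS condition feasible for every admissible drift.

Table 2 lists the thresholds from Proposition 6(b). For larger $n$, the Stiefel–Whitney bound need not be sharp. For $n=16$, it gives only $\mu_{15}\ge16$, whereas $\operatorname{imm}(\mathbb{RP}^{15})=22$ (see Farber et al., 2003) gives $\mu_{15}\ge23$.

**Table 2.** Minimal numbers of inputs for any common odd degree bound.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| SOS condition, $\mu_{n-1}$ | 2 | 4 | 4 | 8 | 8 | 8 | 8 |
| All set-points, $\mu_n$ | 4 | 4 | 8 | 8 | 8 | 8 | 16 |

## 8. Conclusion

We studied TP representations without structural knowledge. Finitely many Gaussian samples can guarantee regulation to all set-points exactly if the input matrix keeps full row rank on the projective closure of the state space. For the SOS design with monomial factorization and accurate data, the exact requirement is full rank at infinity together with a condition at the points of rank loss. For a common odd degree bound, both tasks need $2n-O(\log n)$ inputs, although stabilization of the origin by other feedback laws needs at most $n+1$ for almost every system.

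Two questions remain open. For a fixed small odd degree and general $n$, we have determined $\mu_{n-1}$ and $\mu_n$ only up to $O(\log n)$. Moreover, known zero patterns or known coefficients restrict the perturbations in Lemma 5, and it would be useful to know which kinds of prior knowledge lower the thresholds.
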